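\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Optimal Stochastic Haugazeau Methods\\ with Bounded Memory}
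\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study methods that access $m$ closed convex subsets of a Hilbert
space one at a time and can store only a few of them. Under an exact
penalty condition, the stochastic Haugazeau method, supplemented with
a list of the sets it has found violated, approaches the best
approximation from the intersection with root mean square error
$O(T^{-3/2})$ after $Tm$ independent uniform activations. The length
of the list is bounded independently of $m$ and of the dimension. For
large families of half-spaces in high dimension, no method with $o(m)$
bits of memory has a better exponent under any activation rule that is
independent of the data, and deterministic rules leave an error of
order at least $1/T$ with $m^{o(1)}$ bits. With no regularity
assumption, we then find the exact accuracy with which feasibility in a
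unit ball can be decided using $p$ sweeps, a small proportion of random
activations, and memory sublinear in $m$. It is the largest inradius of
a $p$-dimensional orthoscheme with unit hypotenuse, and a Haugazeau
method with a moving anchor attains it up to an arbitrarily small
tolerance. The analysis also applies to Chebyshev centers of finite
sets.
\end{abstract}

\section{Introduction}

In all that follows, $\HH$ is a real Hilbert space with scalar product
$\scal{\cdot}{\cdot}$ and norm $\norm{\cdot}$, $x_0\in\HH$, and
$Z_1,\ldots,Z_m$ are nonempty closed convex subsets of $\HH$. We set
\begin{equation}
Z=\bigcap_{k=1}^mZ_k,\qquad D=\dist(x_0,Z),\qquad
\varphi\colon x\mapsto\max_{1\leq k\leq m}\dist(x,Z_k).
\end{equation}
The best approximation problem is to compute $\proj_Zx_0$ when
$Z\neq\varnothing$. Let
\begin{equation}
H(x,y)=\{z\in\HH\mid\scal{z-y}{x-y}\leq0\}\quad\text{and}\quad
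Q(x,y,z)=\proj_{H(x,y)\cap H(y,z)}x.
\end{equation}
Haugazeau \cite{Haug68} proved that the iteration
\begin{equation}
\label{e:haug}
x_{n+1}=Q\big(x_0,x_n,\proj_{Z_{k_n}}x_n\big)
\end{equation}
converges strongly to $\proj_Zx_0$ if the indices $k_n$ are taken
cyclically; see \cite{Baus01,Comb00} for abstract versions. Madariaga
\cite[Corollary~4.7]{Mada26} recently obtained almost sure and mean
square convergence when the $k_n$ are drawn independently at random.
That work is motivated by families too large to be handled at once. It
gives no rate, and its comparison of cyclic and random activation
\cite[Remark~4.8]{Mada26} is qualitative. For deterministic controls
and linearly regular sets, Pang \cite{Pang15} showed that the gap
$D^2-\norm{x_n-x_0}^2$, which dominates $\norm{x_n-\proj_Zx_0}^2$, is
$O(1/T)$ after $T$ sweeps through the family. He also showed that this
order is attained with two half-spaces.

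Two questions arise. Does random activation bring a provable gain? What
is the best that can be done by any method which sees one set at a time
and cannot store the family? We answer both. The first ingredient is a
change in the control of \eqref{e:haug}: a set that is found violated
is put on a list, and the sets on the list are kept satisfied.

\begin{algorithm}
\label{a:1}
Suppose that $Z\neq\varnothing$. Let $(k_n)_{n\in\mathbb N}$ be
independent identically distributed indices with
$\min_k\PP[k_0=k]\geq\mu>0$. Let $\eta>0$, set
$\eta_n=\eta(1+\mu n)^{-3}$ and $K=\varnothing$, and iterate
\begin{equation}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
x\leftarrow x_n\\
\text{if}\;\dist(x,Z_{k_n})>\eta_n\\
\left\lfloor
\begin{array}{l}
K\leftarrow K\cup\{k_n\}\\
x\leftarrow Q(x_0,x,\proj_{Z_{k_n}}x)\\
\text{while some}\;k\in K\;\text{satisfies}\;\dist(x,Z_k)>\eta_n\\
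\left\lfloor\;
x\leftarrow Q(x_0,x,\proj_{Z_k}x)\;\text{for the smallest such}\;k
\right.
\end{array}
\right.\\
x_{n+1}=x.
\end{array}
\right.
\end{array}
\end{equation}
\end{algorithm}

We measure cost by the number of \emph{activations}, that is, of
accesses to the family. Work on stored sets is not counted as an
activation, and we bound it separately, independently of $m$ and of the
dimension. The regime of interest is therefore that of large $m$. Our
results are the following.
\begin{enumerate}
\item
Under the exact penalty condition \eqref{e:pen}, which is implied by
linear regularity and by Slater's condition, the expected gap of
Algorithm~\ref{a:1} is $O(T^{-3})$ after $Tm$ uniform activations. The
last iterate thus has root mean square error $O(T^{-3/2})$
(Theorem~\ref{t:rate}).
\item
For large linearly regular families of half-spaces in high dimension,
no method with $o(m)$ bits of memory has a better exponent, whatever
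its activation rule, as long as this rule is independent of the data.
If the rule is deterministic and the memory is $m^{o(1)}$ bits, the
worst-case error is of order at least $1/T$ (Theorem~\ref{t:low}).
\item
For the feasibility residual $\varphi$ we obtain the optimal constant
for every number $p$ of sweeps, without regularity. Consider methods
with memory sublinear in $m$ which make $p$ cyclic sweeps and a small
proportion of random activations, and which must either assert that $Z$
misses the unit ball around $x_0$ or return $y$ with
$\varphi(y)\leq\theta$. Such methods exist if $\theta>\theta_p$ and, in
high dimension, do not exist if $\theta<\theta_p$
(Theorems~\ref{t:opt} and \ref{t:optlow}). Here $\theta_p$ is the
largest inradius of a $p$-dimensional orthoscheme with unit hypotenuse:
$\theta_1=1/2$, $\theta_2=(\sqrt2-1)/2$, and
$\theta_p\sim p^{-3/2}/\sqrt2$.
\end{enumerate}

Retaining the constraints that are violated after a random sample is
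the idea of Clarkson's algorithm \cite{Clar95}. In its streaming
versions \cite{Assa19,Ceki25}, the number of passes grows with the
dimension. The exponent $3/2$ appears in the work of Carmon,
Jambulapati, Jin, and Sidford \cite{Carm21} (see also \cite{Carm24}).
They minimize a maximum of $m$ Lipschitzian convex functions to accuracy
$\varepsilon$ with $m\varepsilon^{-2/3}$ evaluations, up to logarithmic
factors and a term independent of $m$, and they prove an oracle lower
bound of this order. Their method selects functions by softmax sampling
and its bounds contain powers of $\log m$. Their lower bound concerns
local oracles, whereas ours allow each activated set to be read in
full. For smallest enclosing balls, dimension-free methods with
$O(1/\varepsilon)$ passes are classical \cite{Bado03}, and the optimal
one-pass ratio was recently shown to be $2/\sqrt e$ \cite{Gili26}. Our
lower bounds combine Nesterov's chain \cite{Nest04}, the device of
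hiding a datum among random ones \cite{Agar15}, and a round-by-round
argument of the kind used for pointer chasing \cite{Nisa93}. The design
of a method around its extremal instance in Section~\ref{s:5} is in the
spirit of \cite{Dror14}.

Section~\ref{s:2} collects notation and two lemmas.
Algorithm~\ref{a:1} is analyzed in Section~\ref{s:3}, and its rate is
shown to be optimal in Section~\ref{s:4}. Section~\ref{s:5} determines
the constant $\theta_p$. Section~\ref{s:6} treats Chebyshev centers.

\section{Notation and background}
\label{s:2}

\subsection{Notation}

We write $[0,j)=\{0,\ldots,j-1\}$. A \emph{sweep} activates every index
once. Entropy and mutual information $I(\cdot\,;\cdot)$ are measured in
nats. In dimension $d$ we set $\Sigma=\{\pm d^{-1/2}\}^d$. A family in
$\Sigma$ is \emph{$\varsigma$-orthogonal} if the scalar products of its
distinct members have modulus at most $\varsigma$. By Hoeffding's
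inequality,
\begin{equation}
\label{e:hoef}
\PP\big[r\text{ independent uniform vectors of }\Sigma\text{ are not }
\varsigma\text{-orthogonal}\big]\leq r^2e^{-d\varsigma^2/2}.
\end{equation}

The lower bounds use the following model. An \emph{activation rule} is
a random sequence of indices which is independent of the sets. It is
\emph{deterministic} if this sequence is not random. A \emph{method
with $S$ bits of memory} has a state in $\{0,1\}^S$. At each activation
it receives a full description of the activated set, and it replaces
its state by an arbitrary function of the state and of this
description. Its output is an arbitrary function of the final state.
All these functions may depend on the time, on the whole activation
sequence, and on a random seed.

\subsection{Preliminary results}

The first lemma is standard.

\begin{lemma}
\label{l:step}
Let $a$ and $x$ be points such that $Z\subset H(a,x)$, and let
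$G\supset Z$ be closed and convex. Then the following hold:
\begin{enumerate}
\item
$(\forall z\in Z)$ $\norm{x-a}^2+\norm{z-x}^2\leq\norm{z-a}^2$.
\item
The set $C=G\cap H(a,x)\cap H(x,\proj_{Z_k}x)$ contains $Z$. If
$C\neq\varnothing$, then $x'=\proj_Ca$ satisfies $Z\subset H(a,x')$ and
$\norm{x'-a}^2\geq\norm{x-a}^2+\dist(x,Z_k)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequality in (i) holds for every $z\in H(a,x)$, as one sees by
expanding $\norm{(z-x)+(x-a)}^2$. The inclusions in (ii) follow from
the characterization of projections. Finally, apply the inequality in
(i) to $x'\in H(a,x)$, and note that $x'\in H(x,\proj_{Z_k}x)$ forces
$\norm{x'-x}\geq\dist(x,Z_k)$.
\end{proof}

The second lemma states that a hidden chain can only be discovered link
by link. Let $e=(e_0,\ldots,e_q)$ consist of independent uniform
vectors of $\Sigma$. Consider tables $X_0,\ldots,X_{q-1}$ with entries
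in $\Sigma^2$, where $X_0$ has one entry and every other table has at
least $N$ entries. For $A\subset[0,q)$, let $\PP_A$ be the following
law. All entries are first drawn uniformly, independently of each other
and of $e$. Then, for each $j\in A$, the pair $(e_j,e_{j+1})$ is
\emph{planted} in $X_j$, that is, written at an independent uniformly
chosen position.

Table $X_j$ belongs to a player $\pi(j)$, with $\pi(j)\neq\pi(j+1)$.
Some players may own no table. In a \emph{protocol}, $L$ messages of
$S$ bits are written by a fixed sequence of speakers. Each message is a
function of the speaker's tables and of the earlier messages. The list
of messages is denoted by $\tau$.

\begin{lemma}
\label{l:hide}
Let $l<q$ and suppose that $(\pi(0),\ldots,\pi(l))$ is not a
subsequence of the sequence of speakers. Then the laws of $(\tau,e)$
under $\PP_{[0,q)}$ and $\PP_{[0,l)}$ are at total variation distance
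at most $2^{l+1}\xi$, where $\xi=q\sqrt{LS/N}$.
\end{lemma}

\begin{proof}
We use repeatedly the fact that the inputs which produce given initial
messages form a product set, with one factor per player.

We first show that, if $A\subset\{j+1,\ldots,q-1\}$, then
\begin{equation}
\label{e:cut}
\text{the laws of }(\tau,e)\text{ under }\PP_{[0,j)\cup A}
\text{ and }\PP_{[0,j)}\text{ are at distance at most }\xi.
\end{equation}
Condition on $e_0,\ldots,e_j$ and on the tables with indices outside
$A$. These data have the same law in both cases, and they are
independent of $e_{j+1},\ldots,e_q$ and of the tables in $A$. Let $\QQ$
be the resulting conditional version of $\PP_{[0,j)}$. For a player
$o$, let $A_o=\{i\in A\mid\pi(i)=o\}$ and
$U_o=(X_{i,J_i})_{i\in A_o}$, where the $J_i$ are independent uniform
positions. Let $\psi_o(t,\cdot)$ be the density of $U_o$ given
$\tau=t$, under $\QQ$, with respect to the uniform law. By the product
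property and Bayes' formula, the likelihood ratio of the two laws at
$(t,e)$ is $\prod_o\psi_o(t,u_o)$, where
$u_o=((e_i,e_{i+1}))_{i\in A_o}$. Since $A_o$ contains no consecutive
integers, $u_o$ is uniform, and it is independent of $\tau$ under
$\QQ$. By Pinsker's inequality, the distance equals
\begin{equation}
\EE_\QQ\Big(1-\prod_o\psi_o(\tau,u_o)\Big)_+
\leq\sum_o\EE_\QQ\big(1-\psi_o(\tau,u_o)\big)_+
\leq\sum_o\sqrt{I(\tau;U_o)/2}.
\end{equation}
The entries are independent under $\QQ$. Hence, given the other tables,
the informations that $\tau$ carries about the individual entries of
$X_i$ add up to at most the entropy of $\tau$, which is at most $LS$.
Averaging over $J_i$ and using the chain rule, we get
$I(\tau;U_o)\leq|A_o|LS/N$. This proves \eqref{e:cut}.

Now set $t_{-1}=0$. Let $t_j$ be the first time after $t_{j-1}$ at
which $\pi(j)$ speaks, with $t_j=L+1$ if there is none, and let
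$\tau_j$ be the list of messages written before $t_j$. We claim that,
for every $j\leq l$ and every $A\subset\{j,\ldots,q-1\}$, the laws of
$(\tau_j,e)$ under $\PP_{[0,j)\cup A}$ and $\PP_{[0,j)}$ are at
distance at most $(2^{j+1}-1)\xi$. By \eqref{e:cut}, it suffices to
show that removing $j$ from $A$ changes the law of $(\tau_j,e)$ by at
most $2(2^j-1)\xi$.

For $j=0$ nothing changes, as $\pi(0)$ is silent before $t_0$. Let
$j\geq1$ and suppose that the claim holds for $j-1$. Given $e$, the
tables are independent, and the removal affects only $X_j$. By the
product property, it does not affect the conditional law, given
$(\tau_{j-1},e)$, of the tables of the players other than $\pi(j)$.
These players write all the messages at times $t_{j-1},\ldots,t_j-1$.
The distance for $(\tau_j,e)$ therefore equals the distance for
$(\tau_{j-1},e)$. By the claim for $j-1$, both laws of $(\tau_{j-1},e)$
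are within $(2^j-1)\xi$ of its law under $\PP_{[0,j-1)}$. This proves
the claim. Since $t_l=L+1$, we have $\tau_l=\tau$, and the lemma
follows.
\end{proof}

\section{Convergence analysis}
\label{s:3}

The acceleration comes from the fact that a set cannot remain violated
for long without being listed, and is not violated again afterwards. A
suitable average of the iterates is therefore much closer to being
feasible than any of them. This average is used only in the proof.

\begin{proposition}
\label{p:abs}
Let $(k_n)_{n\in\mathbb N}$ and $\mu$ be as in Algorithm~\ref{a:1}, let
$\alpha>0$ and $\varepsilon>0$, and set
$\varepsilon_n=\varepsilon(1+\mu n)^{-3}$. Let $g_n$ and
$(f_{n,k})_{1\leq k\leq m}$ be real random variables, measurable with
respect to $\mathcal F_n=\sigma(k_0,\ldots,k_{n-1})$. Suppose that the
following hold pointwise for every $n$:
\begin{enumerate}[label=\textup{(\alph*)}]
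\item
$0\leq g_{n+1}\leq g_n\leq\alpha^2$.
\item
If $f_{n,k_n}>\varepsilon_n$, then
$f_{n,k_n}^2\leq\alpha^2(g_n-g_{n+1})$ and
$f_{i,k_n}\leq\varepsilon_n$ for every $i>n$.
\item
$g_n\leq\max_k\sum_{i<n}\lambda_if_{i,k}$ for all nonnegative weights
$(\lambda_i)_{i<n}$ with sum $1$.
\end{enumerate}
Then, for every $n\geq1$,
$\EE g_n\leq\big((167\alpha)^2+54\varepsilon\big)/(\mu n)^3$.
\end{proposition}

\begin{proof}
Fix integers $0\leq a<n$. Below, $i$ and $j$ range over
$\{a,\ldots,n-1\}$. Set
$v_{i,k}=f_{i,k}1_{[f_{i,k}>\varepsilon_a]}$. Since $k_i$ is
independent of $\mathcal F_i$, (a) and (b) give
\begin{equation}
\label{e:energy}
\mu\,\EE\sum_{i,k}v_{i,k}^2\leq\EE\sum_iv_{i,k_i}^2
\leq\alpha^2\EE g_a.
\end{equation}
Let $N_{i,k}$ be the number of times $j\geq i$ at which $v_{j,k}>0$. At
each such time we have $k_j=k$ with conditional probability at least
$\mu$, and by (b) no further such time then occurs. Hence
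$\PP[N_{i,k}>s\mid\mathcal F_i]\leq(1-\mu)^s$ for every
$s\in\mathbb N$. Comparison with a geometric variable yields
\begin{equation}
\EE\big((1-\mu/2)^{-N_{i,k}}\mid\mathcal F_i\big)
\leq\sum_{s\geq1}\mu(1-\mu)^{s-1}(1-\mu/2)^{-s}=2.
\end{equation}
Set $W_i=\sum_kv_{i,k}^2(1-\mu/2)^{-N_{i,k}}$ and $W=\sum_iW_i$. By
\eqref{e:energy}, $\EE W\leq2\alpha^2\mu^{-1}\EE g_a$.

Suppose that all the $W_i$ are positive, and take $\lambda_i$
proportional to $W_i^{-1/2}$. For a fixed $k$, the numbers $N_{i,k}$
for which $v_{i,k}>0$ are distinct positive integers. Therefore
\begin{equation}
\sum_i\frac{v_{i,k}}{\sqrt{W_i}}\leq\sum_{s\geq1}(1-\mu/2)^{s/2}
\leq\frac4\mu.
\end{equation}
On the other hand, $\sum_iW_i^{-1/2}\geq(n-a)^{3/2}W^{-1/2}$ by
Jensen's inequality. Since $f_{i,k}\leq\varepsilon_a+v_{i,k}$, (c)
gives
\begin{equation}
g_n\leq\varepsilon_a+4\mu^{-1}(n-a)^{-3/2}\sqrt W.
\end{equation}
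If some $W_i$ vanishes, the same bound follows by taking
$\lambda_i=1$. Taking expectations, we obtain
\begin{equation}
\label{e:rec}
\EE g_n\leq\varepsilon_a+
4\sqrt2\,\alpha\big(\mu(n-a)\big)^{-3/2}\sqrt{\EE g_a}.
\end{equation}

Set $A=(167\alpha)^2+54\varepsilon$. If $\mu n\leq3$, the conclusion
follows from (a). Otherwise $n>3$, and we argue by induction with
$a=\lfloor n/2\rfloor$. Then $a\geq n/3$ and $n-a\geq n/2$, so
\eqref{e:rec} yields
$(\mu n)^3\EE g_n\leq27\varepsilon+16\sqrt{27}\,\alpha\sqrt A
\leq A/2+A/2$.
\end{proof}

\begin{theorem}
\label{t:rate}
Let $(x_n)_{n\in\mathbb N}$ be generated by Algorithm~\ref{a:1} and set
$M_n=(D/\eta)^2(1+\mu n)^6$. Then the following hold:
\begin{enumerate}
\item
The algorithm is well defined. Its first $n$ iterations store at most
$M_n$ sets, evaluate $Q$ at most $M_n$ times, and compute at most
$n+M_n^2$ projections onto the sets $Z_k$.
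\item
Suppose that, for some $\kappa\geq1$,
\begin{equation}
\label{e:pen}
(\forall y\in\HH)\quad D\leq\norm{y-x_0}+\kappa\varphi(y).
\end{equation}
Then $x_n\to\proj_Zx_0$ almost surely and, for every $n\geq1$,
\begin{equation}
\EE\norm{x_n-\proj_Zx_0}^2\leq\EE\big(D^2-\norm{x_n-x_0}^2\big)
\leq\frac{(334\kappa D)^2+108\kappa D\eta}{(\mu n)^3}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Apply Lemma~\ref{l:step} with $a=x_0$ and $G=\HH$. The inclusion
$Z\subset H(x_0,x)$ is preserved, so $\norm{x-x_0}\leq D$ throughout.
Each evaluation of $Q$ before iteration $n$ increases
$\norm{x-x_0}^2$ by more than $\eta_n^2$, so there are at most $M_n$ of
them. Each addition to $K$ is followed by an evaluation of $Q$, and
each such evaluation is followed by one scan of $K$.

(ii): We may assume that $D>0$. Set $g_n=D^2-\norm{x_n-x_0}^2$, which
dominates $\norm{x_n-\proj_Zx_0}^2$ by Lemma~\ref{l:step}(i). Set
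$\alpha=2\kappa D$, $\varepsilon=\alpha\eta$, and
$f_{n,k}=\alpha\dist(x_n,Z_k)$. Condition (a) of
Proposition~\ref{p:abs} and the first part of (b) follow from
Lemma~\ref{l:step}. The second part of (b) holds because $x$ moves only
in iterations that end with the inner loop, and $(\eta_n)$ decreases.
For (c), let $y=\sum_{i<n}\lambda_ix_i$. Then
$\norm{y-x_0}\leq\norm{x_n-x_0}$. By \eqref{e:pen} and the convexity of
the distance functions,
\begin{equation}
g_n\leq2D\big(D-\norm{y-x_0}\big)\leq\alpha\varphi(y)
\leq\max_k\sum_{i<n}\lambda_if_{i,k}.
\end{equation}
The bound now follows from Proposition~\ref{p:abs}. Since $(g_n)$
decreases, it tends to $0$ almost surely.
\end{proof}

With uniform activation we take $\mu=1/m$. At $n=Tm$, neither $M_n$ nor
the error bound then involves $m$ or the dimension. The algorithm does
not need to know $\kappa$ or $D$.

\begin{example}
Condition \eqref{e:pen} holds in each of the following cases.
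\begin{enumerate}
\item
The family is linearly regular, i.e.,
$\dist(\cdot,Z)\leq\kappa\varphi$.
\item
$Z$ contains a ball of center $z$ and radius $r>0$, and
$\kappa\geq\norm{z-x_0}/r$. Indeed,
$(ry+\varphi(y)z)/(r+\varphi(y))\in Z$ for every $y\in\HH$.
\end{enumerate}
\end{example}

\section{Optimality of the rate}
\label{s:4}

\begin{theorem}
\label{t:low}
For every integer $T\geq1$ there exists $c>0$ with the following
property. Let $d\geq1/c$ and $1/c\leq m\leq e^{cd}$, and consider a
method with $S$ bits of memory whose activation rule has length $Tm$.
Suppose that one of the following holds:
\begin{enumerate}
\item
$S\leq cm$. In this case, set $\Delta=10^{-4}T^{-3/2}$.
\item
The rule is deterministic and $S\leq m^c$. In this case, set
$\Delta=10^{-4}T^{-1}$.
\end{enumerate}
Then there exist $m$ closed half-spaces of $\RR^{1+d}$ such that, with
$x_0=0$, we have $D\leq2$ and $\dist(\cdot,Z)\leq2\varphi$, and the
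output $\widehat x$ satisfies
$\PP[\norm{\widehat x-\proj_Zx_0}\geq\Delta]\geq1/2$.
\end{theorem}

\begin{proof}
Append to the rule one sweep, which the method ignores, and set
$T'=T+1$. In case (i), let $l=32T'$ and $\Lambda=2l$. In case (ii), let
$l=8T'$ and $\Lambda=3\sqrt l$. In both cases set
\begin{equation}
q=2l,\qquad\beta=\frac1{\Lambda q},\qquad w=10q^2T',\qquad L=4T'w.
\end{equation}
We take $\varsigma>0$ small in terms of $T$, and then $c$ small in
terms of $T$ and $\varsigma$. The constants in $O(\varsigma)$ depend
only on $T$.

\emph{Step 1: the activation sequence.}
Fix the sequence and split it into $L$ consecutive blocks of at most
$m/(2w)$ activations each. The \emph{pattern} of an index is the
nonempty set of blocks in which it is activated. Its \emph{cell} is the
set of indices with the same pattern. Let $J_0,\ldots,J_{q-1}$ be
independent uniform indices. Two given ones have intersecting patterns
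with probability at most $L/(2w)^2=1/(10q^2)$, and there are at most
$2^L$ cells. Hence, with probability at least $9/10$,
\begin{equation}
\label{e:cells}
\text{the patterns of the }J_j\text{ are disjoint, and their cells have
at least }\frac{m}{20q2^L}\text{ elements.}
\end{equation}

In case (i), let $t_{-1}=0$ and let $t_j$ be the first block after
$t_{j-1}$ in the pattern of $J_j$, with $t_j=+\infty$ if there is none.
Any $w$ blocks contain at most $m/2$ indices. Thus, given
$J_0,\ldots,J_{j-1}$, the event that $t_j>t_{j-1}+w$ or $t_j=+\infty$
has probability at least $1/2$. If $t_l\leq L$, at most $4T'=l/8$ of
these events occur for $j\leq l$. By Hoeffding's inequality,
$\PP[t_l\leq L]\leq e^{-9T'}<1/20$.

In case (ii), the mean size of a pattern is at most $T'$. By Markov's
inequality and \eqref{e:cells}, we can fix two cells $I_0$ and $I_1$,
each with at least $m/(20q2^L)$ elements, whose patterns are disjoint
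and contain at most $l$ blocks in total.

\emph{Step 2: a random instance.}
Write
$C(u,b)=\{(\zeta,v)\in\RR\times\RR^d\mid\scal uv+b\leq\zeta\}$, and let
$e$ be as in Lemma~\ref{l:hide}.

In case (i), give every index an independent uniform pair
$(\sigma,\sigma')\in\Sigma^2$, and overwrite the pair at $J_j$ by
$(e_j,e_{j+1})$ for $0\leq j<q$. Set $Z_{J_0}=C(-e_1,1+\beta)$, and
$Z_k=C(\sigma-\sigma',1)$ for every other index $k$. This instance is
independent of the activation sequence. Let $X_0$ be the pair at $J_0$
and, for $j\geq1$, let $X_j$ consist of the pairs in the cell of $J_j$.
Each table has its own player. Condition on the seed, the activation
sequence, $J_0$, the cells of the $J_j$, and the pairs outside the
tables. When \eqref{e:cells} holds, the tables have the law
$\PP_{[0,q)}$ with $N\geq m/(20q2^L)$.

In case (ii), let $N$ be the largest integer such that
$(N+1)^l+1\leq m/(20q2^L)$. Draw tables according to $\PP_{[0,q)}$,
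with $N$ entries in $X_j$ for $j\geq1$, and let $\pi(j)\in\{0,1\}$ be
the parity of $j$. For $o\in\{0,1\}$, place at fixed positions of $I_o$
all the half-spaces
\begin{equation}
C\bigg(\frac1{\sqrt l}\sum_{1\leq j<q,\;\pi(j)=o}u_j,\;1\bigg),
\end{equation}
where each $u_j$ is either $0$ or $\sigma-\sigma'$ for an entry
$(\sigma,\sigma')$ of $X_j$. Place $C(-e_1,1+\beta)$ in $I_0$, and put
$C(0,1)$ at all remaining positions. Condition on the seed.

In both cases, each block involves the tables of at most one player. We
assign the blocks that involve no table to an additional player. The
states of the method at the ends of the blocks then form a protocol
with $L$ messages. By Step~1, it satisfies the hypothesis of
Lemma~\ref{l:hide}, except on an event of probability at most $3/20$ in
case (i). For $c$ small, the bound given by that lemma is at most
$1/20$.

\emph{Step 3: the projection.}
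By \eqref{e:hoef}, with probability at least $19/20$, all the
independent vectors of $\Sigma$ drawn in Step~2 are
$\varsigma$-orthogonal. Assume this and, in case (i), \eqref{e:cells}.
Every $C(u,b)$ in the instance then has $\norm u^2\leq3$.Increasing the coordinate $\zeta$ of a point by
$\max_k(\scal{u_k}v+b_k-\zeta)_+$ brings it into $Z$, so
$\dist(\cdot,Z)\leq2\varphi$.

Set $v^\flat=\beta(e_1+\cdots+e_q)$. Every constraint satisfies
$\scal u{v^\flat}+b=1+O(\varsigma)$. Hence
$D^2\leq1+q\beta^2+O(\varsigma)\leq4$. Write
$\proj_Z0=(\zeta^*,v^*)$. Since $\zeta^*\leq D$, every constraint
satisfies
\begin{equation}
\label{e:slack}
\scal u{v^*}+b-1\leq q\beta^2/2+O(\varsigma).
\end{equation}
For $1\leq i\leq q$, we have
\begin{equation}
\beta-\scal{e_i}{v^*}=\big(\beta-\scal{e_1}{v^*}\big)
+\sum_{1\leq j<i}\scal{e_j-e_{j+1}}{v^*}.
\end{equation}
In case (i), apply \eqref{e:slack} to each term. In case (ii), apply it
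to the first term, to the sum over odd $j$, and to the sum over even
$j$. In both cases the result is at most
$\Lambda q\beta^2/2+O(\varsigma)=\beta/2+O(\varsigma)$. The vector
$f=(e_{l+1}+\cdots+e_q)/\sqrt l$ therefore satisfies
\begin{equation}
\label{e:far}
\norm f=1+O(\varsigma)\quad\text{and}\quad
\scal f{v^*}\geq\sqrt l\,\beta/2-O(\varsigma).
\end{equation}

\emph{Step 4: the output.}
Write $\widehat x=(\widehat\zeta,\widehat v)$. Under $\PP_{[0,l)}$, the
messages are independent of $f$. By Chebyshev's inequality, the event
$[\norm{\widehat x}\leq3,\;|\scal f{\widehat v}|>\varsigma]$ then has
probability at most $9/(d\varsigma^2)\leq1/20$. By Lemma~\ref{l:hide},
its probability under $\PP_{[0,q)}$ is at most $1/10$. Outside this
event, $D\leq2$ and \eqref{e:far} give
$\norm{\widehat x-\proj_Z0}\geq\sqrt l\,\beta/3$. This number equals
$l^{-3/2}/12$ in case (i) and $1/(18l)$ in case (ii), so it is at least
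$\Delta$. Altogether, with probability at least $7/10$, the instance
has the stated properties and the error is at least $\Delta$. Averaging
over the instance completes the proof.
\end{proof}

\begin{remark}\
\label{r:bits}
\begin{enumerate}
\item
For fixed $T$, each half-space above is described by $O(d)$ bits. The
state of Algorithm~\ref{a:1} is determined by the stored half-spaces
and by the order in which they were used in $Q$. For fixed $T$ and
$\eta$, it thus needs $O(d)$ bits on these instances. When $m$ is a
large power of $d$, this is within both memory bounds of
Theorem~\ref{t:low}. Algorithm~\ref{a:1} is therefore optimal in this
class up to an absolute factor and, for large $T$, its worst-case error
is smaller than that of every method in the class with a deterministic
rule.
\item
Theorem~\ref{t:low} does not cover methods that choose the next index
according to the sets already seen.
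\end{enumerate}
\end{remark}

\section{The optimal constant for the feasibility residual}
\label{s:5}

No regularity is assumed in this section, and $Z$ may be empty. The
closed ball of center $x_0$ and radius $1$ is denoted by $B$.

\begin{problem}
\label{pb:feas}
Given $\theta>0$, either assert correctly that $Z\cap B=\varnothing$,
or return a point $y$ such that $\varphi(y)\leq\theta$.
\end{problem}

Fix an integer $p\geq1$. We use the convention that terms divided by
$s_0$ or $s_{p+1}$, or by their square roots, are omitted. Define
\begin{equation}
\label{e:theta}
\frac1{\theta_p}=\min\bigg\{\sum_{j=0}^p\frac1{h_j}\;\bigg|\;
s_1,\ldots,s_p>0,\;\sum_{i=1}^ps_i=1\bigg\},
\quad\text{where}\quad
\frac1{h_j^2}=\frac1{s_j}+\frac1{s_{j+1}}.
\end{equation}
The minimum exists because the sum blows up at the boundary. An
\emph{orthoscheme} is the convex hull of a polygonal path with mutually
orthogonal edges, and its hypotenuse joins the ends of the path. If the
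edges have lengths $\sqrt{s_i}$, its altitudes are the $h_j$ and its
inradius is $(\sum_j1/h_j)^{-1}$. This is the interpretation of
$\theta_p$ given in the introduction. Taking $s_i=1/p$ on the one hand,
and using $\sum_j1/h_j\geq\sqrt2\sum_is_i^{-1/2}$ on the other, we get
\begin{equation}
\frac1{\sqrt{2p}\,(p+\sqrt2-1)}\leq\theta_p\leq\frac1{\sqrt2\,p^{3/2}}.
\end{equation}

From now on, $(s_i)$ is a minimizer in \eqref{e:theta}. By Lagrange's
rule, $(h_{i-1}+h_i)/s_i^2$ does not depend on $i$. Multiplying by
$s_i$ and summing identifies its value as $\sum_j1/h_j$, so that
\begin{equation}
\label{e:lag}
(\forall i\in\{1,\ldots,p\})\quad\theta_p(h_{i-1}+h_i)=s_i^2.
\end{equation}

\subsection{Algorithm and convergence}

Set $\omega_0=0$ and $\omega_j=\theta_ph_j/(s_js_{j+1})$ for $0<j<p$.
Given points $y_0,\ldots,y_p$, define the \emph{anchors}
\begin{equation}
\label{e:anch}
a_0=a_p=x_0\quad\text{and}\quad
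a_j=\frac{x_0+\omega_jy_{j-1}}{1+\omega_j}\quad(0<j<p).
\end{equation}
Define also
\begin{equation}
\label{e:out}
c_j=h_j^2\Big(\frac{y_{j-1}}{s_j}+\frac{y_{j+1}}{s_{j+1}}\Big),\qquad
\rho_j=\norm{y_j-c_j},\qquad
y=\frac{\sum_{j=0}^py_j/\rho_j}{\sum_{j=0}^p1/\rho_j}.
\end{equation}
If some $\rho_j$ vanishes, we take $y=y_j$ for one such $j$. Note that
$c_j$ is a convex combination of the neighbors of $y_j$.

\begin{lemma}
\label{l:geo}
Suppose that $y_{j+1}\in H(a_j,y_j)$ for $0\leq j<p$. Then, for every
$j\in\{0,\ldots,p\}$,
\begin{equation}
\dist\big(y,\conv\{y_i\mid i\neq j\}\big)\leq\theta_p\norm{y_p-x_0}.
\end{equation}
\end{lemma}

\begin{proof}
If some $\rho_i$ vanishes, then $y=y_i=c_i$ lies in all these convex
hulls. Otherwise, replacing $y_j$ by $c_j$ in the average that defines
$y$ shows that the distance is at most $(\sum_i1/\rho_i)^{-1}$. Set
$v_j=y_j-y_{j-1}$, so that
$\rho_j=h_j^2\norm{v_j/s_j-v_{j+1}/s_{j+1}}$. By \eqref{e:lag} and
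\eqref{e:anch},
\begin{align}
\theta_p\sum_{j=0}^p\frac{\rho_j^2}{h_j^3}
&=\sum_{j=1}^p\norm{v_j}^2-2\sum_{j=1}^{p-1}\omega_j\scal{v_j}{v_{j+1}}
\nonumber\\
&=\norm{y_p-x_0}^2-\norm{y_0-x_0}^2
-2\sum_{j=0}^{p-1}(1+\omega_j)\scal{y_j-a_j}{v_{j+1}}\nonumber\\
&\leq\norm{y_p-x_0}^2.
\end{align}
H\"older's inequality now gives
\begin{equation}
\frac1{\theta_p^3}=\bigg(\sum_{j=0}^p\frac1{h_j}\bigg)^3
\leq\bigg(\sum_{j=0}^p\frac{\rho_j^2}{h_j^3}\bigg)
\bigg(\sum_{j=0}^p\frac1{\rho_j}\bigg)^2
\leq\frac{\norm{y_p-x_0}^2}{\theta_p}
\bigg(\sum_{j=0}^p\frac1{\rho_j}\bigg)^2,
\end{equation}
which is the required bound.
\end{proof}

It remains to produce points $y_0,\ldots,y_p$ such that every set is
close to all of them but one. Random activations provide a point that
violates few sets, and a sweep then collects these sets.

\begin{algorithm}
\label{a:2}
Let $\varepsilon,\gamma\in\left]0,1\right[$ and
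$\delta\in\left]0,1/2\right]$. Set $K=\varnothing$ and
\begin{equation}
M=\lfloor\varepsilon^{-2}\rfloor+1,\qquad
\ell=\Big\lfloor\frac{\gamma m}{pM}\Big\rfloor,\qquad
V=\frac{2pM}\gamma\ln\frac{pM}\delta.
\end{equation}
Say that $k$ is \emph{violated} at $x$ if $\dist(x,Z_k)>\varepsilon$.
Run phases $j=0,\ldots,p$. In phase $j$, the anchor $a_j$ is given by
\eqref{e:anch}, $G_0=\HH$, and $G_j=H(a_{j-1},y_{j-1})$ if $j\geq1$.
To \emph{enforce} $K$ is to repeat
\begin{equation}
\label{e:step3}
x\leftarrow\proj_{G_j\cap H(a_j,x)\cap H(x,\proj_{Z_k}x)}a_j
\end{equation}
as long as some $k\in K$ is violated at $x$. Phase $j$ proceeds as
follows.
\begin{enumerate}[label=\textup{(\alph*)}]
\item
Set $x\leftarrow\proj_{G_j}a_j$ and enforce $K$. If $j=p$, set $y_p=x$
and return the point $y$ of \eqref{e:out}.
\item
Draw independent uniform indices. Whenever one is violated at $x$, add
it to $K$ and enforce $K$. Stop after $\ell$ consecutive draws that are
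not violated, and set $y_j=x$.
\item
Make a sweep, in any order, and add to $K$ every index violated at
$y_j$. Give up if there are more than $V$ of them.
\end{enumerate}
If at any time the intersection in \eqref{e:step3} is empty or
$\norm{x-a_j}>1$, stop and assert that $Z\cap B=\varnothing$.
\end{algorithm}

\begin{theorem}
\label{t:opt}
Algorithm~\ref{a:2} has the following properties:
\begin{enumerate}
\item
It makes at most $p$ sweeps and $\gamma m$ random activations, and it
stores at most $p(M+V)$ sets and $O(p)$ vectors.
\item
It gives up with probability at most $\delta$.
\item
If it does not give up, it solves Problem~\ref{pb:feas} with
$\theta=\theta_p+\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): By induction and Lemma~\ref{l:step}, we always have
$Z\subset G_j\cap H(a_j,x)$, and each step \eqref{e:step3} increases
$\norm{x-a_j}^2$ by more than $\varepsilon^2$. In each phase, at most
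$M$ points are therefore tested in (b). Each of them uses at most
$\ell$ draws and adds at most one index to $K$. The bounds follow.

(ii): If $\ell=0$, then $m\leq V$ and the algorithm cannot give up.
Otherwise $\ell\geq\gamma m/(2pM)$. Given the past, a tested point at
which more than $V$ indices are violated passes $\ell$ draws with
probability at most $e^{-V\ell/m}\leq\delta/(pM)$. At most $pM$ points
are tested.

(iii): Suppose that $z\in Z\cap B$. By Lemma~\ref{l:step}(i), both
$\norm{x-a_j}$ and $\norm{z-y_j}$ are at most $\norm{z-a_j}$. Since
$a_{j+1}$ lies on the segment $[x_0,y_j]$, we get $\norm{z-a_j}\leq1$
for every $j$ by induction. The algorithm therefore never asserts
wrongly that $Z\cap B=\varnothing$.

Now suppose that it returns $y$. Then
$y_{j+1}\in G_{j+1}=H(a_j,y_j)$ for $j<p$, and
$\norm{y_p-x_0}\leq1$. An index violated at $y_j$, with $j<p$, is added
to $K$ and is not violated at $y_{j+1},\ldots,y_p$. Hence each index
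$k$ is violated at no more than one of the points $y_0,\ldots,y_p$. By
convexity, $\dist(\cdot,Z_k)\leq\varepsilon$ on
$\conv\{y_i\mid i\neq j\}$ for some $j$. Lemma~\ref{l:geo} then yields
$\dist(y,Z_k)\leq\theta_p+\varepsilon$.
\end{proof}

\subsection{The matching lower bound}

\begin{theorem}
\label{t:optlow}
Let $0<\theta<\theta_p$. There exists $c>0$ with the following
property. Let $d\geq1/c$ and $1/c\leq m\leq e^{cd}$. Consider a method
with at most $cm$ bits of memory which makes $p$ sweeps in the order
$1,\ldots,m$ and which has, in addition, free access at all times to
the sets with $\lfloor cm\rfloor$ independent uniform indices. Then the
following hold:
\begin{enumerate}
\item
For some family of $m$ closed half-spaces of $\RR^d$, the method solves
Problem~\ref{pb:feas} with probability less than $2/3$.
\item
If $\theta<\theta_{p+1}$, the family can be chosen so that
$Z\cap B\neq\varnothing$.
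\end{enumerate}
\end{theorem}

\begin{proof}
(i): Take $x_0=0$. We choose $\varsigma$ small in terms of $p$ and
$\theta$, and then $c$ small. Split the indices $1,\ldots,m-1$ into $p$
consecutive regions of nearly equal size, numbered $p,p-1,\ldots,1$ in
this order, and let region $0$ be $\{m\}$. An index in region $j$
carries a pair $(\sigma,\sigma')\in\Sigma^2$, and its half-space is
\begin{equation}
\big\{x\in\RR^d\mid\scal ux\leq b_j+\sqrt\varsigma\big\},
\quad\text{where}\quad
u=h_j\Big(\frac\sigma{\sqrt{s_j}}-\frac{\sigma'}{\sqrt{s_{j+1}}}\Big),
\end{equation}
with $b_0=-\sqrt{s_1}$ and $b_j=0$ for $j\geq1$. Regard the regions as
the tables of Lemma~\ref{l:hide}, with $q=p+1$, and compare the laws
$\PP_{[0,p)}$ and $\PP_{[0,p+1)}$. Let $n_j$ be the vector $u$
associated with $(e_j,e_{j+1})$ in region $j$. By \eqref{e:hoef}, with
probability at least $99/100$ the independent vectors drawn are
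$\varsigma$-orthogonal. We work on this event, on which
$\norm u=1+O(\varsigma)$ for every half-space.

Under $\PP_{[0,p)}$, let $z$ be the unit vector in the direction of
$\sum_{i=1}^p\sqrt{s_i}\,e_i$. Then $\scal{n_j}z=b_j+O(\varsigma)$ for
$j<p$, and $\scal uz=O(\varsigma)$ for all the pairs that were not
planted. Thus $z\in Z\cap B$, and asserting that
$Z\cap B=\varnothing$ is wrong.

Under $\PP_{[0,p+1)}$, all the vectors $n_0,\ldots,n_p$ occur. We have
$\sum_jn_j/h_j=0$ and $h_0=\sqrt{s_1}$. Hence, for every $x\in\RR^d$,
\begin{equation}
\sum_{j=0}^p\frac{\theta_p}{h_j}
\big(\scal{n_j}x-b_j-\sqrt\varsigma\big)=\theta_p-\sqrt\varsigma.
\end{equation}
The weights $\theta_p/h_j$ have sum $1$, so
$\varphi(x)\geq(\theta_p-\sqrt\varsigma)/(1+O(\varsigma))>\theta$.
Returning a point is therefore wrong. Thus, if the method succeeded
with probability at least $2/3$ on every family, the probabilities that
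it asserts $Z\cap B=\varnothing$ under the two laws would differ by at
least $3/10$.

Choose a uniform position in each region, to be used for planting under
both laws. With probability at least $1-(p+1)c$, none of these
positions is among the randomly drawn indices. Condition on this event,
the drawn indices, their pairs, and the seed. Removing the drawn
indices leaves tables as in Lemma~\ref{l:hide}, with $N\geq m/(2p)$.
Give each table its own player. The states at the ends of the regions
form a protocol with $L=p(p+1)$ messages, whose sequence of speakers is
$(p,p-1,\ldots,0)$ repeated $p$ times. It does not contain
$(0,1,\ldots,p)$ as a subsequence. By Lemma~\ref{l:hide} with $l=p$,
the two probabilities differ by at most
$(p+1)c+2^{p+1}(p+1)\sqrt{2pLc}$. For $c$ small, this is less than
$3/10$, a contradiction.

(ii): Suppose that the method succeeds with probability at least $2/3$
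whenever $Z\cap B\neq\varnothing$. Add a sweep which keeps the final
state and uses one more bit to check whether the output is a point $y$
with $\varphi(y)\leq\theta$. Return $y$ if it is, and assert that
$Z\cap B=\varnothing$ otherwise. The new method solves
Problem~\ref{pb:feas} with probability at least $2/3$ on every family.
For $c$ small, this contradicts (i) applied with $p+1$ sweeps.
\end{proof}

\begin{remark}
As in Remark~\ref{r:bits}, for fixed $p$, $\varepsilon$, $\gamma$, and
$\delta$, Algorithm~\ref{a:2} needs only $O(d)$ bits on these
instances. With $\gamma\leq c$ and $m\geq d^2$, it belongs to the class
of Theorem~\ref{t:optlow} for large $d$. Hence $\theta_p$ is the exact
threshold for Problem~\ref{pb:feas}. If feasibility is promised in
advance, the threshold lies between $\theta_{p+1}$ and $\theta_p$, and
it is again asymptotic to $p^{-3/2}/\sqrt2$.
\end{remark}

\section{Application to the computation of a Chebyshev center}
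\label{s:6}

Let $z_1,\ldots,z_m$ be points of $\HH$, not all equal, and set
$F(x)=\max_k\norm{x-z_k}^2$. Their Chebyshev center $c^*$ is the
minimizer of $F$, and their Chebyshev radius is $r^*=\sqrt{F(c^*)}$. In
\cite[Section~5]{Mada26}, the center is approached through a
regularized best approximation problem. For finite sets,
Proposition~\ref{p:abs} applies to the original problem.

We run Algorithm~\ref{a:1} on pairs $(c,r)$, starting from
$(c_0,r_0)=(z_1,0)$, with two changes. The quantity $\dist(x,Z_k)$ is
replaced by $\norm{c-z_k}^2-r^2$. The step $Q$ is replaced by the
classical update (see \cite{Yild08})
\begin{equation}
\label{e:cheb}
c\leftarrow c+t(z_k-c),\quad r\leftarrow\frac{a^2+r^2}{2a},
\quad\text{where}\quad a=\norm{c-z_k}\quad\text{and}\quad
t=\frac{a^2-r^2}{2a^2}.
\end{equation}

\begin{theorem}
The first $n$ iterations of this method store at most
$16(r^*)^4\eta^{-2}(1+\mu n)^6$ points. Moreover, $r_n\leq r^*$ and,
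for every $n\geq1$,
\begin{equation}
\EE\norm{c_n-c^*}^2\leq\EE\big((r^*)^2-r_n^2\big)
\leq\frac{(668\,r^*)^2+54\eta}{(\mu n)^3}.
\end{equation}
\end{theorem}

\begin{proof}
If $(c',r')$ is the result of \eqref{e:cheb}, then
$0<t\leq1/2$ and
\begin{equation}
(\forall x\in\HH)\quad\norm{x-c'}^2+(r')^2
=(1-t)\big(\norm{x-c}^2+r^2\big)+t\norm{x-z_k}^2.
\end{equation}
By induction, $c\in\conv\{z_1,\ldots,z_m\}$ and
$\norm{\cdot-c}^2+r^2\leq F$ throughout. Evaluating at $c^*$ shows that
$g_n=(r^*)^2-r_n^2\geq\norm{c_n-c^*}^2$. Since $a\leq2r^*$, we also
have
\begin{equation}
(r')^2-r^2=\frac{(a^2-r^2)^2}{4a^2}\geq\frac{(a^2-r^2)^2}{16(r^*)^2}.
\end{equation}
This bounds the number of updates, and hence of stored points. Together
with the inner loop, it also gives conditions (a) and (b) of
Proposition~\ref{p:abs} with $\alpha=4r^*$, $\varepsilon=\eta$, and
$f_{n,k}=\norm{c_n-z_k}^2-r_n^2$. Condition (c) follows from
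\begin{equation}
(r^*)^2\leq F\Big(\sum_{i<n}\lambda_ic_i\Big)
\leq\max_k\sum_{i<n}\lambda_i\norm{c_i-z_k}^2
\leq r_n^2+\max_k\sum_{i<n}\lambda_if_{i,k}.
\end{equation}
The conclusion follows from that proposition.
\end{proof}

\begin{remark}
The order $T^{-3/2}$ for the center is optimal in the setting of
Theorem~\ref{t:low}(i). In its proof, replace each half-space $C(u,1)$
by the point $-u$, and replace $C(-e_1,1+\beta)$ by $be_1$, where $b>1$
solves $b^2=2+2b\beta$. All the points have norm at most $2$, and
\begin{equation}
\norm{x+u}^2=\norm x^2+2+2\scal ux+O(\varsigma),\qquad
\norm{x-be_1}^2=\norm x^2+2+2b\big(\beta-\scal{e_1}x\big).
\end{equation}
Hence $F(c^*)\leq F(v^\flat)\leq2+q\beta^2+O(\varsigma)$, which gives
\eqref{e:slack} with $v^*=c^*$. The rest of the proof is unchanged.
\end{remark}

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\small

\bibitem{Agar15}
P. K. Agarwal and R. Sharathkumar,
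Streaming algorithms for extent problems in high dimensions,
{\em Algorithmica}, vol. 72, pp. 83--98, 2015.

\bibitem{Assa19}
S. Assadi, N. Karpov, and Q. Zhang,
Distributed and streaming linear programming in low dimensions,
{\em Proc. ACM Symp. Principles of Database Systems}, 2019.

\bibitem{Bado03}
M. B\u{a}doiu and K. L. Clarkson,
Smaller core-sets for balls,
{\em Proc. ACM--SIAM Symp. Discrete Algorithms}, pp. 801--802, 2003.

\bibitem{Baus01}
H. H. Bauschke and P. L. Combettes,
A weak-to-strong convergence principle for Fej\'er-monotone methods in
Hilbert spaces,
{\em Math. Oper. Res.}, vol. 26, pp. 248--264, 2001.

\bibitem{Carm21}
Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford,
Thinking inside the ball: Near-optimal minimization of the maximal
loss,
{\em Proc. Conf. Learning Theory}, 2021.

\bibitem{Carm24}
Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford,
A whole new ball game: A primal accelerated method for matrix games and
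minimizing the maximum of smooth functions,
arXiv:2311.10886, 2023.

\bibitem{Ceki25}
N. E. \c{C}ekirge, W. Gay, and D. P. Woodruff,
Multipass linear sketches for geometric LP-type problems,
arXiv:2507.11484, 2025.

\bibitem{Clar95}
K. L. Clarkson,
Las Vegas algorithms for linear and integer programming when the
dimension is small,
{\em J. ACM}, vol. 42, pp. 488--499, 1995.

\bibitem{Comb00}
P. L. Combettes,
Strong convergence of block-iterative outer approximation methods for
convex optimization,
{\em SIAM J. Control Optim.}, vol. 38, pp. 538--565, 2000.

\bibitem{Dror14}
Y. Drori and M. Teboulle,
Performance of first-order methods for smooth convex minimization: A
novel approach,
{\em Math. Program.}, vol. 145, pp. 451--482, 2014.

\bibitem{Gili26}
J. Giliberti, M. Hajiaghayi, and M. Monemizadeh,
Minimum enclosing balls in high dimensions: Optimal approximation
across models,
arXiv:2612.12054, 2026.

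\bibitem{Haug68}
Y. Haugazeau,
{\em Sur les In\'equations Variationnelles et la Minimisation de
Fonctionnelles Convexes}.
Th\`ese, Universit\'e de Paris, 1968.

\bibitem{Mada26}
J. I. Madariaga,
An abstract stochastic Haugazeau method for best approximation,
arXiv:2603.00891, 2026.

\bibitem{Nest04}
Yu. Nesterov,
{\em Introductory Lectures on Convex Optimization}.
Kluwer, Boston, 2004.

\bibitem{Nisa93}
N. Nisan and A. Wigderson,
Rounds in communication complexity revisited,
{\em SIAM J. Comput.}, vol. 22, pp. 211--219, 1993.

\bibitem{Pang15}
C. H. J. Pang,
First order constrained optimization algorithms with feasibility
updates,
arXiv:1506.08247, 2015.

\bibitem{Yild08}
E. A. Y{\i}ld{\i}r{\i}m,
Two algorithms for the minimum enclosing ball problem,
{\em SIAM J. Optim.}, vol. 19, pp. 1368--1391, 2008.

\end{thebibliography}
\end{document}
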